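\documentclass[12pt]{amsart}

\usepackage{amssymb,amsmath,mathrsfs}
\allowdisplaybreaks[4]

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\newcommand{\sh}{\mathbin{\sqcup\!\sqcup}}
\newcommand{\Ly}{\mathscr L}
\newcommand{\abs}[1]{\left\vert #1\right\vert}
\newcommand{\norm}[1]{\left\Vert #1\right\Vert}
\newcommand{\ad}{\operatorname{ad}}

\begin{document}

\title[The Lyndon Word Transduction at Cubic Order]
{Growth and Divergence of the Lyndon Word Transduction at Cubic Order}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The Lyndon word transduction rewrites a Chen--Fliess series in monomials of the
iterated integrals indexed by Lyndon words. This paper asks whether the rewritten
series converges for bilinear systems, whose Chen--Fliess series converge globally.
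Over the alphabet $x_0<x_1$, the transformation matrices grow at most geometrically
on words with at most two letters $x_1$. On words of length $k$ with three letters
$x_1$, their norm is shown to be $(3/2)^{k^2/12+O(k\log k)}$. Hence no power of $k!$
bounds the full matrices. For a single-input bilinear system with diagonalizable
drift matrix, a Lie bracket condition is then shown to separate two cases. If the
condition fails, the Lyndon expansion of the cubic Volterra term converges absolutely
for every input. If it holds, the individual terms of that expansion are unbounded
for every nonzero input, however small. The second case includes the harmonic
oscillator with controlled stiffness.
\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

By a theorem of Radford \cite{Radford}, every iterated integral in a Chen--Fliess
series \cite{Fliess} is a polynomial in the integrals indexed by Lyndon words. Gray,
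Raza, Berlin, and Duffaut Espinosa \cite{GRBD} use this fact to save integrations.
Their \emph{Lyndon word transduction} replaces a generating series $c$ with a series
$\Ly(c)$ in Lyndon monomials, and it acts in degree $k$ through a matrix $T_k$. The
resulting series of products of integrals is called here the \emph{Lyndon expansion}
of $c$. They show that $\norm{T_k^{-1}}_\infty$ equals $k!$ up to a geometric factor.
For $\norm{T_k}_\infty$ they list the values up to $k=12$ and observe that these seem
to grow faster than $k!$.

The question considered in this paper is whether the Lyndon expansion converges for
bilinear systems. This is a favorable test case, since the coefficients of such a
system grow only geometrically and its Chen--Fliess series converges on every finite
interval. For a single input, the answer turns out to be negative in general, and the
failure begins exactly at Volterra order three. Specifically:
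\begin{enumerate}
\item[i)] The blocks of $T_k$ for words with at most two letters $x_1$ have norm at
most $16^k$. The block for words with three letters $x_1$ has norm
$(3/2)^{k^2/12+O(k\log k)}$ (Theorems~\ref{th:low} and~\ref{th:growth}).
\item[ii)] The Volterra terms of order at most two of a locally convergent series
have absolutely convergent Lyndon expansions for small time. For a bilinear system
this holds for all time (Theorem~\ref{th:conv}).
\item[iii)] For a bilinear system with diagonalizable drift matrix, the Lyndon
expansion of the cubic term either converges absolutely for every input or has
unbounded terms for every nonzero input. A Lie bracket condition decides which
alternative occurs (Theorem~\ref{th:bilinear}).
\end{enumerate}

Divergence here refers to the sum over individual monomials. If all the monomials of
one degree are added first, the original series is recovered. The truncated
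computations in \cite{GRBD} are therefore valid in exact arithmetic, but at high
degree they can involve cancellation between very large terms. Item iii) does show
that the preservation of absolute convergence asserted in \cite[Theorem~4.7]{GRBD}
fails at order three. The proof given there bounds the coefficients of $\Ly(c)$ by the
signed row sums of $T_k$, whereas the sums of absolute values are required.

Apart from \cite{GRBD}, the nearest work concerns the basis dual to Radford's. The
rows of $T_k$ indexed by Lyndon words are Lie polynomials, which were characterized
and constructed recursively by Deneufch\^atel \cite{Deneufchatel}. Kidger and Lyons
use the same polynomials as a basis for log-signatures \cite[Section~4.3]{KL}. No
asymptotic estimate of their size appears to be available. The known results for
Lyndon \emph{brackets} point in the opposite direction. Their structure constants
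grow only geometrically \cite{BLM}. Sussmann's product expansion over a Hall basis
converges locally for bilinear systems \cite{Sussmann}, and Le Borgne and Marbach
recently extended this to analytic vector fields and arbitrary Hall sets, including
the Lyndon set \cite{LM}. The divergence found below concerns the use of the Lyndon
\emph{words} themselves as coordinates.

The method is to solve the shuffle relations for words with three letters $x_1$ by
induction on the longest run of $x_0$. After a suitable change of signs, all the
weights in this recursion are positive. Its longest chain has about $k/6$ steps, and a
typical step carries an exponentially large binomial coefficient. Positivity gives
the growth rate of the matrices. For a given bilinear system the data have mixed
signs, so a separate argument is needed to show that this chain still dominates.

Section~\ref{sec:prelim} fixes the notation, and the recursion is derived in
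Section~\ref{sec:recursion}. The growth estimates are proved in
Section~\ref{sec:growth}, and convergence is treated in Section~\ref{sec:bilinear}.
The last section summarizes the results and states what remains open. Two analytic
lemmas are proved in the appendices.

\section{Preliminaries}
\label{sec:prelim}

Throughout, $X=\{x_0,x_1\}$ with $x_0<x_1$. The length of a word $\eta$ is
$\abs{\eta}$, its coefficient in a series $c$ is $(c,\eta)$, and $\sh$ denotes the
shuffle product. The \emph{depth} of a word is its number of letters $x_1$. The part
of $c$ supported on words of depth $d$ is written as $c^{(d)}$.

\subsection{Chen--Fliess series and the Lyndon word transduction}

For a scalar input $u\in L_1[0,\Delta]$, put $u_0=1$, $u_1=u$, $E_\emptyset=1$, and
\[
E_{x_i\eta}[u](t)=\int_0^t u_i(\tau)E_\eta[u](\tau)\,d\tau .
\]
The Chen--Fliess series of $c$ is $F_c[u]=\sum_\eta(c,\eta)E_\eta[u]$, and
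$F_{c^{(d)}}$ is its Volterra term of order $d$. On polynomials, the map
$P\mapsto F_P$ is injective and takes shuffle products to pointwise products
\cite{Fliess}. A series is \emph{locally convergent} if
$\abs{(c,\eta)}\le C^{\abs{\eta}+1}\abs{\eta}!$ for some $C>0$.

A \emph{Lyndon word} is a nonempty word that is strictly smaller, in the
lexicographic order, than each of its nontrivial rotations. The set $L$ of Lyndon
words freely generates the shuffle algebra \cite{Radford},
\cite[Theorem~6.1]{Reutenauer}. Let $\Ly$ be the algebra isomorphism onto
$\mathbb R[L]$ that fixes each Lyndon word, extended to series degree by degree. It
preserves length and depth. The variable corresponding to $x_0$ is denoted by $l_0$,
so that $\Ly(x_0^e)=l_0^e/e!$. The matrix $T_k$ has entries $(\Ly(\eta),l)$. Its rows
are indexed by Lyndon monomials $l$ of total length $\abs{l}=k$ and its columns by
words $\eta$ of length $k$. Its diagonal block of depth $d$ is $T_{k,d}$, and
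$\norm{\cdot}_\infty$ denotes the largest sum of absolute values in a row.

For a Lyndon monomial $l$, let $E_l$ be the product of the iterated integrals of its
factors. The \emph{Lyndon expansion} of $c$ is
\begin{equation}\label{eq:expansion}
\sum_l(\Ly(c),l)\,E_l[u](t).
\end{equation}

For a polynomial $P$, let $\norm{P}$ be the sum of the absolute values of the
coefficients of $\Ly(P)$. Then $\norm{P\sh Q}\le\norm{P}\norm{Q}$. Write $P\equiv Q$
if each Lyndon word has the same coefficient in $\Ly(P)$ as in $\Ly(Q)$. In
particular, $P\sh Q\equiv0$ when $P$ and $Q$ have no constant term.

\subsection{Words of fixed depth}

Set $w(p_1,\ldots,p_d)=x_0^{p_1}x_1\cdots x_0^{p_d}x_1$. With $\tau_0=t$, its iterated
integral is
\begin{equation}\label{eq:Ew}
E_{w(p_1,\ldots,p_d)}[u](t)=\int_{0<\tau_d<\cdots<\tau_1<t}\
\prod_{i=1}^d\frac{(\tau_{i-1}-\tau_i)^{p_i}}{p_i!}\,u(\tau_i)\,d\tau .
\end{equation}
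A triple of integers $(p,q,r)$ is called \emph{admissible} if $p\ge q$ and $p>r$.
Comparing rotations shows that the Lyndon words of depth at most three are $x_0$, the
words $w(p)$, the words $w(p,q)$ with $p>q$, and the words $w(p,q,r)$ with $(p,q,r)$
admissible.

Using commuting variables $v_1,\ldots,v_d$ and multi-index notation, define
polynomials $S(\mathbf p)$ by
\begin{equation}\label{eq:defS}
\sum_{\mathbf p}S(\mathbf p)\,v^{\mathbf p}
=\sum_{\mathbf p}w(\mathbf p)\prod_{i=1}^d(v_i+\cdots+v_d)^{p_i}.
\end{equation}
This substitution is standard in the theory of multiple zeta values \cite{IKZ}. The
$S(\mathbf p)$ are dual to products of the brackets $\ad_{x_0}^px_1$; see
\cite{Nakamura}. The following known properties are proved for completeness.

\begin{lemma}\label{le:S}
The polynomials $S(\mathbf p)$ satisfy
\begin{align}
S(p)\sh S(q)&=S(p,q)+S(q,p),\label{eq:sh2}\\
S(p)\sh S(q,r)&=S(p,q,r)+S(q,p,r)+S(q,r,p),\label{eq:sh3}\\
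\sum_{\mathbf p,e}w(\mathbf p)x_0^e\;y^{\mathbf p}y_{d+1}^e
&=\sum_{\mathbf p,e}\bigl(S(\mathbf p)\sh x_0^e\bigr)\,
y_{d+1}^e\prod_{i=1}^d(y_i-y_{i+1})^{p_i}.\label{eq:wordS}
\end{align}
In particular, a word of length $k$ is a linear combination of at most $2^k$
polynomials $S(\mathbf p)\sh x_0^e$ of the same length and depth, with coefficients of
absolute value at most $2^k$.
\end{lemma}

\begin{proof}
If $v_i=y_i-y_{i+1}$, then
\[
\sum_{i=1}^dy_i(\tau_{i-1}-\tau_i)+y_{d+1}\tau_d
=\sum_{i=1}^dv_i(t-\tau_i)+y_{d+1}t .
\]
Exponentiate this identity and integrate against $u(\tau_1)\cdots u(\tau_d)$. Setting
$y_{d+1}=0$ shows that $F_{S(\mathbf p)}$ is the integral \eqref{eq:Ew} with
$\tau_{i-1}-\tau_i$ replaced by $t-\tau_i$. Multiplying two such integrals and
splitting the domain into simplices gives \eqref{eq:sh2} and \eqref{eq:sh3}. General
$y_{d+1}$ gives \eqref{eq:wordS}, and the last claim follows by comparing
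coefficients.
\end{proof}

\section{A Recursion for Words of Depth Three}
\label{sec:recursion}

In this section, triples have nonnegative entries and a fixed sum $N\ge1$. The first
entry of an admissible triple is its \emph{level}, which always exceeds $N/3$. The
first lemma reduces arbitrary triples to admissible ones.

\begin{lemma}\label{le:sharp}
Given an array $g$ on triples, define an array on admissible triples by
\[
g^\sharp(p,q,r)=
\begin{cases}
g(p,q,r)-g(q,p,r)-g(r,p,q)+g(r,q,p),&q<p,\\
g(p,p,r)-2g(p,r,p)+g(r,p,p),&q=p.
\end{cases}
\]
Then $\sum gS-\sum g^\sharp S$ is a linear combination of the products
$S(p)\sh S(q,r)$. Its coefficients are bounded by an absolute constant times
$\max\abs{g}$.
\end{lemma}

\begin{proof}
Modulo at most two such products, \eqref{eq:sh3} yields each of the relations
\begin{align*}
S(r,q,p)&\equiv S(p,q,r),& S(q,p,r)&\equiv-S(p,q,r)-S(p,r,q),\\
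S(p,r,p)&\equiv-2S(p,p,r),& S(p,p,p)&\equiv0 .
\end{align*}
For instance, the first comes from $S(p)\sh S(q,r)-S(r)\sh S(q,p)$. Apply these
relations with $p$ equal to the largest entry and collect terms.
\end{proof}

Define
\begin{equation}\label{eq:H}
H(p,q,r)=\sum_{i=p}^{p+q}\binom ip\,w(i,p+q-i,r)
\end{equation}
and, for admissible $(p,q,r)$,
\begin{equation}\label{eq:R}
R(p,q,r)=\sum_{b=q}^{\min(p,N-p)}\binom bq\,H(p,b,N-p-b).
\end{equation}
Every word occurring in $R(p,q,r)$ is a Lyndon word, so
$\norm{R(p,q,r)}\le4^{N+1}$. For $q\le p<s$, set
\begin{equation}\label{eq:K}
K(p,q;s)=\binom sq\binom{s-q-1}{p-q}=\frac{s-p}{s-q}\binom sp\binom pq .
\end{equation}
The next theorem expresses each level in terms of higher levels.

\begin{theorem}\label{th:recursion}
If $(p,q,r)$ is admissible, then
\begin{multline}\label{eq:recursion}
S(p,q,r)=R(p,q,r)\\
+\sum_{s=p+1}^{N-p}(-1)^{s-p}K(p,q;s)
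\bigl[S(s,p,j)+S(s,j,p)-S(p)\sh S(s,j)\bigr],
\end{multline}
where $j=N-p-s$. In each term $j<p<s$, so the triples $(s,p,j)$ and $(s,j,p)$ are
distinct and admissible.
\end{theorem}

\begin{proof}
The terms of total degree $N$ in \eqref{eq:defS} that have degree $p$ in $v_1$ give
\[
\sum_sS(p,s,N-p-s)\,v_2^sv_3^{N-p-s}
=\sum_bH(p,b,N-p-b)\,(v_2+v_3)^bv_3^{N-p-b}.
\]
Therefore,
\begin{align*}
S(p,q,r)&=\sum_{b\ge q}\binom bqH(p,b,N-p-b),\\
H(p,b,N-p-b)&=\sum_{s\ge b}(-1)^{s-b}\binom sbS(p,s,N-p-s).
\end{align*}
The terms of the first sum with $b\le p$ add up to $R(p,q,r)$. Substitute the second
formula into the remaining terms. For $s>p$, the resulting coefficient of $S(p,s,j)$ is
\begin{align*}
\sum_{b=p+1}^s(-1)^{s-b}\binom bq\binom sb
&=\binom sq\sum_{i=0}^{s-p-1}(-1)^i\binom{s-q}i\\
&=(-1)^{s-p-1}K(p,q;s).
\end{align*}
Now replace $S(p,s,j)$ with $S(p)\sh S(s,j)-S(s,p,j)-S(s,j,p)$, using \eqref{eq:sh3}.
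Finally, $j<N-2p<p$ because $p>N/3$.
\end{proof}

The signs in \eqref{eq:recursion} depend only on the levels. They can therefore be
removed, as follows.

\begin{corollary}\label{co:phi}
Suppose $P\equiv\sum(-1)^p\nu(p,q,r)S(p,q,r)$, where the sum is over admissible
triples. Define $\phi$ and $\psi$ by induction on the level through
\begin{align}
\phi(s,q,r)&=\nu(s,q,r)+\psi(\max(q,r),s),\label{eq:phi}\\
\psi(p,s)&=\sum_{(p,q,r)\ \mathrm{admissible}}K(p,q;s)\,\phi(p,q,r),\label{eq:psi}
\end{align}
with the convention that $\psi(p,s)=0$ unless $N/3<p<s$. Then
\[
P\equiv\sum(-1)^p\phi(p,q,r)R(p,q,r).
\]
\end{corollary}

\begin{proof}
Apply \eqref{eq:recursion} to all terms of the lowest level, then to all terms of the
next level, and so on. Eliminating level $p$ adds $(-1)^s\psi(p,s)$ to the
coefficients of $S(s,p,j)$ and $S(s,j,p)$. These are exactly the triples of level $s$
whose last two entries have maximum $p$.
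\end{proof}

\begin{example}\label{ex:chain}
Let $N=30$, and let $\nu$ be the indicator of $(11,9,10)$. Since
$K(p,q;p+1)=\binom{p+1}q$, the chain
\[
(11,9,10)\to(12,7,11)\to(13,5,12)\to(14,3,13)\to(15,1,14)
\]
contributes $220\cdot1716\cdot2002\cdot455>3\cdot10^{11}$ to $\phi(15,1,14)$. All
other contributions are nonnegative.
\end{example}

\section{Growth of the Lyndon Transformation Matrices}
\label{sec:growth}

The blocks of depth at most two are considered first.

\begin{theorem}\label{th:low}
If $d\le2$, then $\norm{T_{k,d}}_\infty\le16^k$.
\end{theorem}

\begin{proof}
The polynomial $S(p)=w(p)$ is a Lyndon word. If $p>q$, then
$S(p,q)=\sum_{i=p}^{p+q}\binom ipw(i,p+q-i)$ contains only Lyndon words. The cases
$p<q$ and $p=q$ follow from \eqref{eq:sh2}. In all cases,
\begin{equation}\label{eq:S2}
\norm{S(p,q)}\le2^{p+q+2}.
\end{equation}
By Lemma~\ref{le:S}, a word $\eta$ of length $k$ and depth at most two satisfies
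$\norm{\eta}\le8^k$. Each row has at most $2^k$ entries.
\end{proof}

The growth at depth three is governed by the product in the following lemma, whose
proof is in Appendix~\ref{app:product}.

\begin{lemma}\label{le:product}
Let $\beta_p=\binom p{N-2p}$ and $\Pi_N=\prod_{N/3<p\le N/2}\beta_p$. Then
\[
\Pi_N=(3/2)^{N^2/12+O(N\log N)}.
\]
\end{lemma}

\begin{theorem}\label{th:growth}
As $k\to\infty$,
\[
\norm{T_{k,3}}_\infty=(3/2)^{k^2/12+O(k\log k)}.
\]
An entry of this size occurs in a row indexed by a Lyndon word.
\end{theorem}

\begin{proof}
Below, $C$ denotes an absolute constant that may change from line to line.

For the upper bound, let $M_p$ be the maximum of $\norm{S(p,q,r)}/\binom pq$ over the
admissible triples of sum $N$ and level $p$. From \eqref{eq:K},
\eqref{eq:recursion}, and \eqref{eq:S2},
\[
M_p\le C^N+\sum_{s=p+1}^{N-p}\binom sp
\left[\binom sp+\binom s{N-p-s}\right]M_s .
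\]
The sum is empty unless $p<N/2$. In that case, $\binom sp\le N^{s-p}$ and
$\binom s{N-p-s}\le N^{2(s-p)}\beta_p$. Indeed, the second binomial coefficient is
obtained from $\beta_p$ by $2(s-p)$ unit changes of its arguments, each of which
multiplies it by at most $N$. Thus, $M_p'=N^{3p}M_p$ satisfies
\[
M_p'\le C^NN^{3N}+2N\beta_p\max_{s>p}M_s',\qquad p<N/2,
\]
and $M_p'\le C^NN^{3N}$ for $p\ge N/2$. Downward induction gives
$M_p'\le C^NN^{3N}(3N)^N\Pi_N$. By Lemma~\ref{le:sharp} and \eqref{eq:S2}, every
triple of sum $N$ therefore satisfies
$\norm{S(p,q,r)}\le\Pi_N\exp(O(N\log N))$. The upper bound now follows from
Lemmas~\ref{le:S} and~\ref{le:product}, since only sums $N\le k-3$ occur.

For the lower bound, take $N=k-3\ge3$, and let $p_0$ be the least integer greater than
$N/3$. Apply Corollary~\ref{co:phi} to $P=(-1)^{p_0}S(p_0,N-2p_0+1,p_0-1)$. Here
$\nu$ is the indicator of one admissible triple, so $\phi\ge0$. As in
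Example~\ref{ex:chain}, the numbers $\phi_p=\phi(p,N-2p+1,p-1)$ satisfy
$\phi_{p_0}=1$ and
\[
\phi_{p+1}\ge\binom{p+1}{N-2p+1}\phi_p\ge\beta_p\phi_p,\qquad p_0\le p<N/2 .
\]
Hence, $\max\phi\ge\Pi_N$.

Both \eqref{eq:H} and \eqref{eq:R} can be inverted on admissible triples by binomial
inversion, which only inserts signs. So each Lyndon word $w(p,q,r)$ is a combination
of the polynomials $R$ with coefficients of absolute value at most $C^N$. It follows
that $\abs{(\Ly(P),l)}\ge C^{-N}\Pi_N$ for some Lyndon word $l$. By \eqref{eq:defS},
the absolute values of the word coefficients of $P$ sum to at most $C^N$. Therefore,
$\abs{(\Ly(\eta),l)}\ge C^{-N}\Pi_N$ for some word $\eta$, and
Lemma~\ref{le:product} completes the proof.
\end{proof}

\begin{corollary}\label{co:growth}
For each fixed $d\ge3$,
\[
\norm{T_k}_\infty\ge\norm{T_{k,d}}_\infty\ge(3/2)^{k^2/12-O(k\log k)}.
\]
In particular, no estimate $\norm{T_k}_\infty\le C^{k+1}(k!)^s$ holds for all $k$,
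whatever the constants $C$ and $s$.
\end{corollary}

\begin{proof}
Let $\eta$ be a word of depth three and length $k-d+3$ supplied by
Theorem~\ref{th:growth}. Then $\eta\sh x_1^{d-3}$ is a sum of at most $2^k$ words,
counted with multiplicity. Its image under $\Ly$ is $\Ly(\eta)$ multiplied by a
monomial and divided by $(d-3)!$.
\end{proof}

The same lower bound for $T_k$ holds over any larger alphabet, since the two-letter
matrix is a diagonal block.

The row of a Lyndon word $l$ is the unique Lie polynomial whose coefficient is one on
$l$ and zero on every other Lyndon word \cite[Theorem~4.2]{Deneufchatel}.
Theorem~\ref{th:growth} thus shows that recovering a Lie polynomial of degree $k$ from
its coefficients on Lyndon words can amplify errors by $(3/2)^{k^2/12-O(k\log k)}$.

\section{Lyndon Expansions of Bilinear Systems}
\label{sec:bilinear}

Consider the real, finite dimensional bilinear system
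\begin{equation}\label{eq:system}
\dot z=Az+uBz,\qquad z(0)=\gamma,\qquad y=\lambda z
\end{equation}
with scalar input and output. Its generating series is given by
$(c,w(\mathbf p)x_0^e)=\lambda A^{p_1}B\cdots A^{p_d}BA^e\gamma$. In
\eqref{eq:wordS}, the variable $y_i$ corresponds to a factor $A$ immediately to the
left of the $i$-th factor $B$, and $y_{i+1}$ to a factor $A$ immediately to its right.
Hence,
\begin{equation}\label{eq:cd}
c^{(d)}=\sum_{\mathbf p,e}\lambda(\ad_A^{p_1}B)\cdots(\ad_A^{p_d}B)A^e\gamma\;\,
S(\mathbf p)\sh x_0^e .
\end{equation}

\subsection{Convergence up to order two}

By Lemma~\ref{le:S}, the depth $d$ part of any series can be written as
\begin{equation}\label{eq:PNe}
c^{(d)}=\sum_{N,e\ge0}P_{N,e}\sh x_0^e,
\end{equation}
where $P_{N,e}$ is a combination of the $S(\mathbf p)$ with $p_1+\cdots+p_d=N$. For
$d\le3$, the reductions in Section~\ref{sec:recursion} and in the proof of
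Theorem~\ref{th:low} show that $\Ly(P_{N,e})$ does not involve $l_0$.

\begin{lemma}\label{le:conv}
Let $d\le3$ and $\sigma\in\{0,1\}$. Suppose that
$\norm{P_{N,e}}\le C^{N+e+1}((N+e)!)^\sigma$ for all $N$ and $e$. If $\sigma=0$ or
$4C\Delta<1$, then the Lyndon expansion of $c^{(d)}$ converges absolutely and
uniformly on $[0,\Delta]$ for every $u\in L_1[0,\Delta]$.
\end{lemma}

\begin{proof}
By \eqref{eq:Ew} and the multinomial theorem, each monomial $l$ of $\Ly(P_{N,e})$
satisfies $\abs{E_l[u](t)}\le\norm{u}_1^d(3\Delta)^N/N!$ on $[0,\Delta]$. The suprema
of the terms of the expansion therefore sum to at most
\[
\norm{u}_1^d\sum_{N,e}\norm{P_{N,e}}\frac{(3\Delta)^N\Delta^e}{N!\,e!}
\le C\norm{u}_1^d\sum_{n\ge0}(4C\Delta)^n(n!)^{\sigma-1}.\qedhere
\]
\end{proof}

\begin{theorem}\label{th:conv}
Let $d\le2$. If $c$ is locally convergent, then there is a $\Delta>0$ such that the
Lyndon expansion of $c^{(d)}$ converges absolutely and uniformly on $[0,\Delta]$ for
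every $u\in L_1[0,\Delta]$. If $c$ is the generating series of \eqref{eq:system}, then
$\Delta$ is arbitrary.
\end{theorem}

\begin{proof}
Lemma~\ref{le:S} and \eqref{eq:S2} give
$\norm{P_{N,e}}\le16^k\max_{\abs{\eta}=k}\abs{(c,\eta)}$, where $k=N+e+d$. So
Lemma~\ref{le:conv} applies with $\sigma=1$ in the first case and $\sigma=0$ in the
second.
\end{proof}

\subsection{Lower bounds for coefficients and integrals}

Two lemmas are needed to prove divergence. The first shows that the chain in
Example~\ref{ex:chain} can dominate even when $\nu$ has mixed signs. Its numerical
constants only serve to select a narrow range of levels and have not been optimized.

\begin{lemma}\label{le:amplify}
Fix an admissible triple $\alpha\in\mathbb Z^3$ with sum $\rho\in\{0,1,2\}$, together
with constants $C\ge1$, $\varepsilon>0$, and $0<\vartheta<1$. Let $N=3n+\rho$ and
$(p_*,q_*,r_*)=(n,n,n)+\alpha$. Suppose $P$ and $\nu$ are as in
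Corollary~\ref{co:phi} and satisfy:
\begin{enumerate}
\item[(a)] $\abs{\nu(p,q,r)}\le C^{p-n}$ if $p\le0.341N$;
\item[(b)] $\abs{\nu(p,q,r)}\le C\vartheta^n$ if $p<p_*$, or if $p=p_*$ and $q<q_*$;
\item[(c)] $\abs{\nu(p_*,q_*,r_*)}\ge\varepsilon$.
\end{enumerate}
If $n$ exceeds a bound depending only on $\alpha,C,\varepsilon,\vartheta$, then
\[
\abs{(\Ly(P),w(p,q,r))}\ge2^{N^2/30000}
\]
for every admissible triple of sum $N$ with $0.339N\le p\le0.341N$ and $r\le0.331N$.
\end{lemma}

\begin{proof}
Throughout, $N$ is large, and implied constants depend only on the fixed data. The
middle entries at level $p$ satisfy $q_p\le q\le p$, where $q_p=N-2p+1$. If
$p\le0.341N$, then $q\ge0.318N$ and $p-q\le0.023N$. For such $p$, formula
\eqref{eq:K} gives
\begin{equation}\label{eq:ratio-q}
\frac1N\le\frac{K(p,q+1;s)}{K(p,q;s)}
=\frac{p-q}{q+1}\cdot\frac{s-q}{s-q-1}\le\frac{2(p-q)}{q+1}\le\frac16
\end{equation}
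when $q_p\le q<p<s$. It also gives
\begin{equation}\label{eq:ratio-s}
\frac{K(p,q;s+1)}{K(p,q;s)}=\frac{s+1}{s-p}\cdot\frac{s-q}{s+1-q}\le N
\end{equation}
when $q\le p<s<N$.

\emph{Step 1: levels up to $p_*$.}
There are $O(1)$ triples of level at most $p_*$, and $p-q=O(1)$ for each of them.
Moreover, $K(p,q;s)\le N^{s-q}$. By (b), $\phi$ is therefore exponentially small in
$N$ at all levels $p<p_*$. For these levels,
\begin{equation}\label{eq:early}
\abs{\psi(p,s)}\le\vartheta_1^NN^{s-p_*},\qquad s\ge p_*,
\end{equation}
with a fixed $\vartheta_1<1$. At level $p_*$, it follows that $\phi$ is exponentially
small for $q<q_*$, has absolute value at least $\varepsilon/2$ for $q=q_*$, and is
$O(1)$ for $q>q_*$. At this level the ratio in \eqref{eq:ratio-q} lies between $1/N$
and $O(1/N)$. Thus, uniformly in $s$,
\[
\psi(p_*,s)=(1+O(1/N))\,K(p_*,q_*;s)\,\phi(p_*,q_*,r_*).
\]
Put $\Psi_p=\abs{\psi(p,p+1)}$. Since $K(p_*,q_*;p_*+1)\ge p_*+1$, this gives
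$\Psi_{p_*}\ge\varepsilon N/12$. By \eqref{eq:ratio-s}, the estimate
\begin{equation}\label{eq:A}
\abs{\psi(p,s)}\le3N^{s-p-1}\Psi_p,\qquad p<s\le N-p,
\end{equation}
holds for $p=p_*$.

\emph{Step 2: higher levels.}
The claim is that each $p$ with $p_*<p\le0.341N$ satisfies \eqref{eq:A} and
\begin{equation}\label{eq:B}
\Psi_p\ge\frac14\binom{p+1}{3p-N}\Psi_{p-1}\ge N^2\Psi_{p-1}.
\end{equation}
The second inequality holds because $4\le3p-N\le(p+1)/2$.

Let $p_*<s\le0.341N$, and assume the claim below level $s$. Then
$\Psi_{s-1}\ge(\varepsilon/12)N^{2(s-1-p_*)+1}$. By (a) and \eqref{eq:early}, the
values of $\nu$ at level $s$ and the numbers $\psi(p,s)$ with $p<p_*$ are
$O(N^{s-1-p_*})$, and hence $O(\Psi_{s-1}/N)$. For $p_*\le p\le s-2$, the estimates
\eqref{eq:A} and \eqref{eq:B} give $\abs{\psi(p,s)}\le3\Psi_{s-1}/N$. It follows from
\eqref{eq:phi} that the values of $\phi$ at $(s,q_s,s-1)$ and $(s,s-1,q_s)$ are
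$(1+O(1/N))\psi(s-1,s)$, while its other values at level $s$ are $O(\Psi_{s-1}/N)$.
The implied constants do not depend on $s$. With $\Phi_s=\abs{\phi(s,q_s,s-1)}$, this
yields
\begin{equation}\label{eq:Phi}
\tfrac12\Psi_{s-1}\le\Phi_s\le2\Psi_{s-1},\qquad\abs{\phi(s,q,r)}\le2\Phi_s .
\end{equation}
Consequently, any weights with $0\le\omega_{q+1}\le\omega_q/6$ satisfy
\begin{equation}\label{eq:dominate}
\tfrac12\,\omega_{q_s}\Phi_s\le
\Bigl|\sum_{q=q_s}^s\omega_q\,\phi(s,q,N-s-q)\Bigr|
\le\tfrac32\,\omega_{q_s}\Phi_s .
\end{equation}
By \eqref{eq:ratio-q}, this applies to $\omega_q=K(s,q;s')$ for every $s'>s$. Together
with \eqref{eq:ratio-s}, it proves \eqref{eq:A} at level $s$. Since
$K(s,q_s;s+1)=\binom{s+1}{3s-N}$, it also proves \eqref{eq:B} at level $s$.

\emph{Step 3: the coefficient of a Lyndon word.}
Let $(p,q,r)$ be as in the statement. By Corollary~\ref{co:phi}, \eqref{eq:H}, and
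\eqref{eq:R},
\[
(\Ly(P),w(p,q,r))=\sum_s(-1)^s\binom ps
\sum_{q'=q_s}^s\binom{N-s-r}{q'}\phi(s,q',N-s-q').
\]
The outer sum is over the $s\le p$ for which $(s,N-s-r,r)$ is admissible, that is,
over $(N-r)/2\le s\le p$. All these levels are at least $0.3345N>p_*$. The weights in
the inner sum decrease by a factor of at least six at each step. By
\eqref{eq:dominate}, the term with index $s$ therefore has absolute value between
$\frac12$ and $\frac32$ times
\[
\binom ps\binom{N-s-r}{q_s}\Phi_s .
\]
When $s$ increases by one, the first factor is multiplied by at least $1/N$. The
second is multiplied by $q_s(q_s-1)/((N-s-r)(s-r))\ge1$. The third is multiplied by at
least $N^2/4$, by \eqref{eq:B} and \eqref{eq:Phi}. So the term $s=p$ dominates, and
the coefficient has absolute value at least $\Phi_p/4$.

Finally, $\binom{s+1}{3s-N}\ge2^{3s-N}$. Hence, \eqref{eq:B} and \eqref{eq:Phi} give
\[
\log_2\Phi_p\ge\sum_{p_*<s<p}(3s-N-2)-1\ge\frac{(0.017N)^2}6-O(N).
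\]
This proves the lemma, since $0.017^2/6>1/30000$.
\end{proof}

The second lemma prevents the iterated integrals of a nonzero input from being too
small. It is a weak form of the bounded moment theorem of Mikusi\'nski and
Ryll-Nardzewski \cite{MR}. A direct proof is given in Appendix~\ref{app:moments}.

\begin{lemma}\label{le:moments}
Let $\mu$ be bounded and continuous on $\operatorname{Re}z\ge0$ and holomorphic on
$\operatorname{Re}z>0$, with $\mu(0)\ne0$. Let $J$ be an infinite set of positive
integers with bounded gaps. Then $\abs{\mu(j)}\ge2^{-j^2}$ for infinitely many
$j\in J$.
\end{lemma}

\subsection{The cubic Volterra term}

If $A$ is diagonalizable over $\mathbb C$, then so is $\ad_A$. There is then a unique
finite decomposition $B=\sum_{v\in\mathbb C}B_v$ with $[A,B_v]=vB_v$. The main result
of this section can now be stated.

\begin{theorem}\label{th:bilinear}
Let $c$ be the generating series of \eqref{eq:system}, where $A$ is diagonalizable
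over $\mathbb C$. Consider the condition
\begin{equation}\label{eq:bracket}
\lambda\,[[B_{v_1},B_{v_2}],B_{v_3}]\,A^e\gamma\ne0
\quad\text{for some $e\ge0$ and nonzero $v_1,v_2,v_3$.}
\end{equation}
\begin{enumerate}
\item[(i)] If \eqref{eq:bracket} fails, then the Lyndon expansion of $c^{(3)}$
converges absolutely and uniformly on $[0,\Delta]$ for every $\Delta>0$ and every
$u\in L_1[0,\Delta]$.
\item[(ii)] If \eqref{eq:bracket} holds, then for every $t>0$ and every nonzero
$u\in L_1[0,t]$, infinitely many Lyndon monomials $l$ of depth three satisfy
\[
\abs{(\Ly(c),l)\,E_l[u](t)}\ge2^{\abs{l}^2/50000}.
\]
In particular, the Lyndon expansions of $c^{(3)}$ and of $c$ diverge under every
ordering of their terms.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $c^{(3)}$ as in \eqref{eq:PNe}. By \eqref{eq:cd}, $P_{N,e}=\sum g_eS$, where the
sum is over triples of sum $N$ and
\[
g_e(p,q,r)=\lambda(\ad_A^pB)(\ad_A^qB)(\ad_A^rB)A^e\gamma .
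\]
For $p\in\mathbb Z$, put $D_p=\sum_{v\ne0}v^pB_v$, so that $D_p=\ad_A^pB$ when
$p\ge1$. On admissible triples in $\mathbb Z^3$, define
\[
\theta_e(p,q,r)=
\begin{cases}
\lambda[[D_p,D_q],D_r]A^e\gamma,&q<p,\\
\lambda[[D_r,D_p],D_p]A^e\gamma,&q=p.
\end{cases}
\]
Expanding the brackets shows that $g_e^\sharp=\theta_e$ on admissible triples with
positive entries.

(i) In this case every $\theta_e$ vanishes. So $g_e^\sharp$ is supported on admissible
triples with a zero entry. Such a triple has $2p\ge N$, so the sum in
\eqref{eq:recursion} is empty and $\norm{S(p,q,r)}\le4^{N+1}$. Lemma~\ref{le:sharp}
and \eqref{eq:S2} then give $\norm{P_{N,e}}\le C^{N+e+1}$ for some $C$. Apply
Lemma~\ref{le:conv} with $\sigma=0$.

(ii) Fix $e$ as in \eqref{eq:bracket}. The functions
$(p,q,r)\mapsto v_1^pv_2^qv_3^r$ are distinct characters of $\mathbb Z^3$, and hence
are linearly independent. So $\lambda[[D_p,D_q],D_r]A^e\gamma\ne0$ for some triple. By
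antisymmetry and the Jacobi identity, this number is a linear combination of the
values of $\theta_e$ at admissible rearrangements of the triple. Thus, $\theta_e$ is
nonzero at some admissible triple. Let $\rho\in\{0,1,2\}$ be the residue of its sum
modulo three.

Let $\alpha\in\mathbb Z^3$ be admissible with sum $\rho$. Then $\alpha_1\ge1$ and
$\abs{\alpha_2},\abs{\alpha_3}\le2\alpha_1$. Grouping terms by the value of
$\zeta=v_1v_2v_3$ gives a finite sum
\[
\theta_e((n,n,n)+\alpha)=\sum_{\zeta\ne0}\zeta^nh_\zeta(\alpha),
\qquad\sum_\zeta\abs{h_\zeta(\alpha)}\le C^{\alpha_1},
\]
where $C$ does not depend on $\alpha$. Let $\kappa$ be the largest modulus of a
$\zeta$ for which $h_\zeta$ is not identically zero. Among the $\alpha$ for which
$h_\zeta(\alpha)\ne0$ for some $\zeta$ of modulus $\kappa$, choose the one with least
$\alpha_1$ and then least $\alpha_2$. For this $\alpha$, the function
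\[
f(n)=\sum_{\abs{\zeta}=\kappa}(\zeta/\kappa)^nh_\zeta(\alpha)
\]
is not identically zero. Fix $n_0\ge0$ with $f(n_0)\ne0$.

For $N=3n+\rho$, take $P=\kappa^{-n}P_{N,e}$ and
$\nu(p,q,r)=(-1)^p\kappa^{-n}g_e^\sharp(p,q,r)$. By Lemma~\ref{le:sharp}, these satisfy
the hypothesis of Corollary~\ref{co:phi}. Admissible triples of level at most $0.341N$
have positive entries. The choices of $\kappa$ and $\alpha$ therefore give conditions
(a) and (b) of Lemma~\ref{le:amplify}, with constants independent of $n$. For any
fixed $\varepsilon>0$, condition (c) holds whenever $n$ is large and
$\abs{f(n)}\ge2\varepsilon$.

It remains to choose words whose integrals are not too small. Substituting
$\xi_i=(\tau_{i-1}-\tau_i)/t$ in \eqref{eq:Ew} gives
\begin{equation}\label{eq:moment}
E_{w(p,q,r)}[u](t)=\frac{t^{p+q+r+3}}{p!\,q!\,r!}
\int_\Sigma\xi_1^p\xi_2^q\xi_3^r\,U(\xi)\,d\xi .
\end{equation}
Here $\Sigma=\{\xi_i\ge0,\ \xi_1+\xi_2+\xi_3\le1\}$, and
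$U(\xi)=u(\tau_1)u(\tau_2)u(\tau_3)$ has $L_1$-norm $\norm{u}_1^3/(6t^3)>0$. The
polynomials in $\xi_1^{300},\xi_2^{300},\xi_3^{300}$ are dense in $C(\Sigma)$ by the
Stone--Weierstrass theorem, so they cannot all be orthogonal to
$\xi_1^{3n_0+\rho}U$. Hence, $\int_\Sigma\xi^aU\,d\xi\ne0$ for some multi-index $a$
with sum $3n_1+\rho$, where $n_1-n_0$ is a multiple of $100$. The function
\[
\mu(z)=\int_\Sigma\bigl(\xi_1^{102}\xi_2^{99}\xi_3^{99}\bigr)^z\,\xi^a\,U(\xi)\,d\xi
\]
then satisfies the hypotheses of Lemma~\ref{le:moments}.

The map $j\mapsto f(n_1+100j)$ is a nonzero trigonometric polynomial on $\mathbb Z$.
By almost periodicity, there is an $\varepsilon>0$ for which
$J=\{j\ge1:\abs{f(n_1+100j)}\ge2\varepsilon\}$ is infinite and has bounded gaps. For
large $j\in J$, Lemma~\ref{le:amplify} applies with $n=n_1+100j$ to the Lyndon word
\[
w_j=w(102j+a_1,\,99j+a_2,\,99j+a_3),
\]
whose exponents sum to $N=3n+\rho$. By Lemma~\ref{le:moments},
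$\abs{\mu(j)}\ge2^{-j^2}\ge2^{-N^2/90000}$ for infinitely many of these $j$. Take
$l=l_0^ew_j$. Since none of the polynomials $\Ly(P_{N',e'})$ involves $l_0$, one has
$(\Ly(c),l)=(\Ly(P_{N,e}),w_j)/e!$. Therefore, by \eqref{eq:moment},
\[
\abs{(\Ly(c),l)\,E_l[u](t)}
\ge\frac{\kappa^n\,t^{N+3+e}}{e!\,N!}\,2^{N^2/30000-N^2/90000}
=2^{N^2/45000-O(N\log N)}.
\]
As $\abs{l}=N+3+e$, the claim follows.
\end{proof}

\begin{example}\label{ex:cascade}
Consider the cascade
\[
\dot z_1=-z_1+u,\qquad\dot z_2=z_1u,\qquad\dot z_3=-z_3+z_2u,\qquad y=z_3
\]
with zero initial state. Its generating series is
\[
c=\sum_{p,r\ge0}(-1)^{p+r}\,x_0^px_1^2x_0^rx_1 .
\]
Adding a constant state $z_0=1$ gives a system \eqref{eq:system} with
$A=\operatorname{diag}(0,-1,0,-1)$. In terms of the matrix units $\mathbf e_{ij}$, one
has $B_{-1}=\mathbf e_{10}+\mathbf e_{32}$ and $B_1=\mathbf e_{21}$. Then
$[[B_{-1},B_1],B_{-1}]=2\mathbf e_{30}$, so \eqref{eq:bracket} holds. All the
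coefficients of $c$ lie in $\{0,\pm1\}$, and yet its Lyndon expansion diverges for
every nonzero input.
\end{example}

\begin{example}
The oscillator $\ddot y+(1+u)y=0$ is a two dimensional system \eqref{eq:system} in
which $A$ has eigenvalues $\pm\mathrm i$ and $AB\ne BA$. In a basis of conjugate
eigenvectors, $B_{2\mathrm i}=b\,\mathbf e_{12}$ and
$B_{-2\mathrm i}=\bar b\,\mathbf e_{21}$ with $b\ne0$. Therefore,
\[
\lambda[[B_{2\mathrm i},B_{-2\mathrm i}],B_{2\mathrm i}]\gamma
=2b\abs{b}^2\lambda_1\gamma_2 .
\]
A nonzero real vector or covector has no zero coordinate in this basis. So the Lyndon
expansion diverges for every nonzero initial state and every nonzero input.
\end{example}

Even coefficients that decay faster than every power of $1/\abs{\eta}!$ do not
guarantee convergence.

\begin{corollary}
There is a series $c$ of depth three with
$\abs{(c,\eta)}\le2^{-\abs{\eta}^2/100000}$ for all $\eta$ such that the terms of
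\eqref{eq:expansion} are unbounded for every $t>0$ and every nonzero $u\in L_1[0,t]$.
\end{corollary}

\begin{proof}
Multiply the part of degree $k$ of the series in Example~\ref{ex:cascade} by
$2^{-k^2/100000}$. Since $\Ly$ preserves degree, the claim follows from
Theorem~\ref{th:bilinear}(ii).
\end{proof}

\section{Conclusions}

For a single input, the Lyndon word transduction preserves local convergence up to
Volterra order two, and in general no further. At order three its matrices have norm
$(3/2)^{k^2/12+O(k\log k)}$. For bilinear systems with diagonalizable drift,
condition \eqref{eq:bracket} determines exactly when the Lyndon expansion of the cubic
term diverges, and it then diverges for every nonzero input. Two questions are left
open. One is the corresponding criterion when the drift matrix has nontrivial Jordan
blocks. The other is the exact growth of the blocks of depth four or more, and hence
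of the full matrix $T_k$, for which Corollary~\ref{co:growth} gives only a lower bound.

\appendix

\section{Proof of Lemma~\ref{le:product}}
\label{app:product}

Let $h(x)=x\log x$ with $h(0)=0$. Since $p=(N-2p)+(3p-N)$, Stirling's formula gives,
uniformly in $p$,
\[
\log\beta_p=Nf(p/N)+O(\log N),\qquad f(x)=h(x)-h(1-2x)-h(3x-1).
\]
The function $f$ has bounded variation on $[\frac13,\frac12]$, so
\[
\log\Pi_N=N^2\int_{1/3}^{1/2}f(x)\,dx+O(N\log N).
\]
With $G(x)=\int_0^xh=\frac12x^2\log x-\frac14x^2$, the integral equals
\begin{align*}
G(\tfrac12)-G(\tfrac13)-\tfrac12G(\tfrac13)-\tfrac13G(\tfrac12)
&=\tfrac23G(\tfrac12)-\tfrac32G(\tfrac13)\\
&=\tfrac1{12}\log\tfrac32 .
\end{align*}

\section{Proof of Lemma~\ref{le:moments}}
\label{app:moments}

Suppose that $\abs{\mu(j)}<2^{-j^2}$ for all large $j\in J$. Fix $x\in(0,1)$. For
large $M$, let $J_M=J\cap[M,M^{3/2}]$ and
\[
\mathcal B(z)=\prod_{j\in J_M}\frac{z-j}{z+j},\qquad
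g(z)=\frac{\mu(z)}{\mathcal B(z)(z-x)(z+1)} .
\]
On the imaginary axis $\abs{\mathcal B}=1$, and $g(z)=O(\abs{z}^{-2})$ as
$z\to\infty$ in the right half-plane. By the residue theorem, the sum
\[
\frac{\mu(x)}{\mathcal B(x)(x+1)}
+\sum_{j\in J_M}\frac{\mu(j)}{\mathcal B'(j)(j-x)(j+1)}
\]
is therefore bounded independently of $M$. For $j\in J_M$, one has
$\abs{\mathcal B'(j)}\ge(2M^{3/2})^{-M^{3/2}}$ and $\abs{\mu(j)}<2^{-M^2}$. So the sum
over $J_M$ tends to zero, and $\abs{\mu(x)}=O(\abs{\mathcal B(x)})$. Since $J$ has
bounded gaps,
\[
\abs{\mathcal B(x)}\le\exp\Bigl(-x\sum_{j\in J_M}\frac1j\Bigr)\longrightarrow0
\qquad\text{as }M\to\infty .
\]
Thus, $\mu$ vanishes on $(0,1)$. By continuity $\mu(0)=0$, which is a contradiction.

\end{document}
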